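# A multiscale feedback algorithm for Poisson intensity estimation with Gaussian denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce a randomized multiscale transformation of $N$ Poisson counts which is steered by a pilot estimate of their intensity $\Lambda$. Its output is exactly Gaussian if the pilot is correct, and changes little, in relative entropy, if the pilot is wrong. We alternate it with a denoiser designed for Gaussian noise of variance $\sigma^2>2$.

For any Lipschitz denoiser, $O(\log N)$ calls estimate $2\sqrt\Lambda$ with the denoiser's own Gaussian mean squared error, up to a factor arbitrarily close to one, a term of order $1/N$ and an explicit remainder. The bound holds for every $\Lambda\ge0$. The remainder vanishes if $\Lambda$ is constant on dyadic blocks, possibly single bins, with expected counts at least $m$. The constant $m$ is large and depends on $\sigma$, the factor and the Lipschitz constant, but not on $N$. Other denoisers are covered through an exponential moment of their loss.

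We also prove that the result fails for $\sigma^2<2$, that black-box methods need of order $\log N$ successive rounds, and that they cannot dispense with the remainder. In particular, no single pass of transforming, denoising and inverting has such a guarantee, with or without cycle spinning.

**Keywords:** Poisson process, variance stabilization, Haar tree, black-box reduction, relative entropy, denoising

## 1 Introduction

Suppose that we observe independent counts $V_i\sim\text{Pois}(\lambda_i)$ in $N=2^J$ bins and wish to estimate $\Lambda=(\lambda_i)$. A popular strategy is to make the counts look Gaussian, apply a Gaussian denoiser, and transform back. Donoho (1993) did this with the root transformation of Anscombe (1948). Fryźlewicz and Nason (2002) proposed the wavelet-Fisz transformation, which applies the ratio of Fisz (1955) along the Haar tree and so pools information where counts are low. A central attraction of their proposal is that the denoiser is arbitrary, so progress on the Gaussian problem should carry over to the Poisson problem. Their theory concerns large constant intensities, and does not say whether the accuracy of a denoiser does carry over. That question is the subject of this article.

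Later risk bounds concern particular estimators; see Kolaczyk and Nowak (2004), Birgé (2007), Brown et al. (2010) and Fryzlewicz (2008, 2018). Results for arbitrary procedures come from asymptotic equivalence (Brown et al. (2004), Ray and Schmidt-Hieber (2018)). These lose nothing in noise level, but require intensities that are smooth and not too small. Equivalence already fails over Hölder balls of smoothness $1/2$ (Brown and Zhang (1998)).

The coordinatewise reductions of Brennan et al. (2018) and Lou et al. (2024), developed for other noise models, need no smoothness. To be accurate in all $N$ coordinates at once, however, they inflate the noise variance by a factor of order $\log N$. In imaging, Azzari and Foi (2016), Rond et al. (2016) and Zhou et al. (2026) feed an earlier estimate back into the denoiser. We know of no theorem comparing the risk of such schemes with the Gaussian risk.

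We also use feedback. No fixed transformation makes Poisson counts exactly Gaussian, but a transformation that knows the intensity can do so. We construct one that depends very weakly on the intensity it is given. When it is given an estimate instead, only a small fraction of the estimation error reaches the denoiser, and the iteration contracts.

The resulting method has the following properties.

1. It inherits the risk of any Lipschitz denoiser at the actual signal, with leading constant arbitrarily close to one.
2. The bound holds for all $\Lambda\geq 0$. Apart from a negligible term, its only remainder measures how well $\Lambda$ is approximated at the resolution of a fixed number of counts.
3. The denoiser works at any fixed variance $\sigma^2>2$, and the constant 2 is sharp.
4. It takes $O(\log N)$ rounds, and this order is sharp.

The results are theoretical: our constants are far from practical values, and we report no simulations.

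Section 2 constructs the transformation. Section 3 gives the estimator, its risk bound and the lower bounds. Section 4 treats standard denoisers and intensities, and Section 5 concludes. The proofs are in the appendix.

## 2 The feedback transformation

### 2.1 The Algorithm

A *block* is a dyadic interval of bins, and a *partition* always consists of blocks. The halves of a block $I$ are $I^-$ and $I^+$. We write $u_I$ for the restriction of a vector to $I$, and $v(I)=\sum_{i\in I}v_i$. The orthonormal Haar basis of $\mathbb R^I$ consists of $\phi_I=|I|^{-1/2}\mathbf 1_I$ and the wavelets $\psi_H$, for $H\subseteq I$ with $|H|>1$.

We work on the root scale $\theta=2\sqrt\Lambda$. For $u\ge0$, let $P_u$ be the law of independent Poisson counts with means $u_i^2/4$, and call $\lambda_u(I)=\|u_I\|^2/4$ the *mass* of $I$. Let $\gamma_u$ be the density of $N(u,\sigma^2\text{Id})$. We assume $\sigma^2>2$ everywhere except in Theorem 3.3.

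The construction has three constants: a small $\epsilon\in(0,1/2)$, a large $A$ and a large integer $T$, chosen in that order. Put
$$M=T^7,\qquad m=T^8 .$$
A vector $u\geq0$ is *resolved*, written $u\in\mathcal R_m$, if it is constant on the blocks of some partition and each of these blocks has mass at least $m$. Its entries may be arbitrarily small or large.

**Trimmed noise.** For a block $I$, let $\zeta_I=z_0\phi_I+\sum_Hz_H\psi_H$. Here $z_0$ is $N(0,\sigma^2-1)$, conditioned on $|z_0|\le A$. Independently, the $z_H$ are i.i.d. $N(0,\sigma^2)$, conditioned on the event
$$G=\Big\{\sum_{H\in\mathcal T}z_H^2\le A^2|\mathcal T|\ \text{ for every subtree }\mathcal T\text{ rooted at }I\Big\}.$$

Given counts $v$ and a pilot $u\in\mathcal R_m$, we generate a vector $\mathcal G_uv\in\mathbb R^N$ as follows.

1. **Choose a partition.** Start from the block of all bins. At a block $I$ with $|I|>1$, stop with probability
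$$s_I(u)=\tfrac12\min\{1,\;T^8/\|u_I\|^4\},$$
and otherwise continue independently in both halves. Always stop at single bins.

2. **Toss a coin for each resulting block $I$.** Its *working range* $W_I$ is $[T,T^3]$ if $|I|>1$, and $[T,\infty)$ if $|I|=1$. The probability of heads is
$$a_I(u)=(1-\epsilon)\exp\{-\text{dist}(\|u_I\|,W_I)^2/T\}.$$

3. **On heads, use only the data.** Starting from $I$, halve every block that holds more than $M$ counts and is not a single bin. On each resulting leaf $H$, output $2\sqrt{v(H)}\,\phi_H+\zeta_H$, with independent noises. Let $b_I(y|v)$ be the density of this output on $\mathbb R^I$, and put $\mu_u^I(y)=\mathbb E_u b_I(y|V)$.

4. **On tails, use only the pilot.** Output a draw from the density proportional to
$$q^I_u=\gamma_{u_I}-a_I(u)\,\mu_u^I .$$

Step 3 is a relative of the wavelet-Fisz transformation. For two sibling leaves with counts $S_1$ and $S_2$, the detail coefficient before noise is added is $\sqrt2(\sqrt{S_1}-\sqrt{S_2})$. This agrees to first order with Fisz's ratio $(S_1-S_2)/\sqrt{S_1+S_2}$. Step 4 supplies the probability that step 3 leaves missing from the Gaussian law. Such residual densities are familiar from coupling and from the splitting technique of Nummelin (1978).

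### 2.2 An Example — One Data Point

Let $N=1$ and $u=t$, and let $w$ be the density of $z_0$. The output has density
$$(1-\epsilon)\,w(y-2\sqrt v)+\big\{\gamma_t(y)-(1-\epsilon)\,\mathbb E_t\,w(y-2\sqrt V)\big\}.$$
Averaging over $v\sim P_t$ gives exactly $\gamma_t$, although the pilot is consulted only with probability $\epsilon$.

Some use of the pilot is unavoidable. For $t<t'$ the ratio $P_t/P_{t'}$ is bounded, whereas $\gamma_t/\gamma_{t'}$ is not. Hence no single random map sends both Poisson laws to their Gaussian counterparts.

The example also suggests the constant 2. A zero count has probability $e^{-t^2/4}$ and gives an output near zero, where $\gamma_t$ is roughly $e^{-t^2/2\sigma^2}$. The term in braces therefore becomes negative for large $t$ if $\sigma^2<2$.

### 2.3 The Formula

Let $\Pi_u$ be the law of the partition in step 1. The density of $\mathcal G_uv$ is
$$k_u(y|v)=\sum_Q\Pi_u(Q)\prod_{I\in Q}k_u^I(y_I|v),\qquad k^I_u=a_I(u)\,b_I+q_u^I. \tag{1}$$

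For nonnegative numbers put $\mathsf K(p,q)=p\log(p/q)-p+q$, and extend $\mathsf K$ to vectors and functions by summing or integrating. For probability laws this is the relative entropy. The relative entropy between Poisson vectors with means $\Lambda$ and $\Lambda'$ equals $\mathsf K(\Lambda,\Lambda')$.

The transformation has two main properties. The first is exactness at the true intensity.

**Proposition 2.1** *Fix $\sigma^2>2$ and $\epsilon$. If $A$ and then $T$ are large enough, the following hold for all $N$ and $u\in\mathcal R_m$. For every block,*
$$\tfrac\epsilon2\gamma_{u_I}\le q_u^I\le\gamma_{u_I}, \tag{2}$$
*so the transformation is well defined. If $V\sim P_u$, then $\mathcal G_uV\sim N(u,\sigma^2\text{Id})$.*

The second is insensitivity to the pilot.

**Proposition 2.2** *Fix $\sigma^2>2$ and $\eta>0$. The constants $\epsilon,A,T$ can be chosen, depending only on $\sigma$ and $\eta$, so that Proposition 2.1 applies and*
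$$\mathsf K\big(k_u(\cdot|v),k_{u'}(\cdot|v)\big)\le\eta\,\|u-u'\|^2 \tag{3}$$
*for all $N$, all $u,u'\in\mathcal R_m$ and every count vector $v$.*

Since (3) holds for every $v$, the pilot may be computed from the same counts. No sample splitting is needed.

Step 4 can be carried out by rejection from $\gamma_{u_I}$, with acceptance probability at least $\epsilon$. The value $\mu_u^I(y)$ is obtained in one pass up the tree. Let $\alpha_H(k)$ be $P_u\{V(H)=k\}$ times the density of $2\sqrt k\phi_H+\zeta_H$ at $y_H$. Then $\mu^H_u=\sum_k\alpha_H(k)$ for a single bin, a finite sum, and otherwise
$$\mu_u^H=\sum_{k\le M}\alpha_H(k)+\mu_u^{H^-}\mu_u^{H^+}-\sum_{k+l\le M}\alpha_{H^-}(k)\,\alpha_{H^+}(l).$$

## 3 Poisson intensity estimation

A *denoiser* is any measurable map $D:\mathbb R^N\to\mathbb R^N$. Start from $\hat\theta^{(0)}=2\sqrt V$ and repeat the following for $j=1,\dots,r$.

**[A1]** Let $u^{(j-1)}$ be a nearest point to $\hat\theta^{(j-1)}$ in $\mathcal R_m$, with ties broken by a fixed rule.

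**[A2]** Draw $Y^{(j)}=\mathcal G_{u^{(j-1)}}V$, using fresh randomness.

**[A3]** Set $\hat\theta^{(j)}=D(Y^{(j)})$.

Finally, let $\hat\theta$ be the positive part of $\hat\theta^{(r)}$ and put $\hat\Lambda=\hat\theta^2/4$. Step [A1] takes $O(N)$ operations by bottom-up pruning, as in Donoho (1997). Our loss is $\|\hat\theta-\theta\|^2=4\sum_i(\hat\lambda_i^{1/2}-\lambda_i^{1/2})^2$, a multiple of the squared Hellinger loss.

### 3.1 Theoretical performance — the risk bound

For a standard normal vector $Z$, define the Gaussian risk and its exponential version by
$$R(D,\theta)=\mathbb E\|D(\theta+\sigma Z)-\theta\|^2,\qquad R_\kappa(D,\theta)=\kappa\log\mathbb E\exp\big\{\|D(\theta+\sigma Z)-\theta\|^2/\kappa\big\}.$$
The remainder is the divergence of $\Lambda$ from the resolved intensities:
$$U_m(\Lambda)=\min_{u\in\mathcal R_m}\mathsf K(\Lambda,u^2/4).$$

**Theorem 3.1** *Fix $\sigma^2>2$, $\kappa>0$ and $\delta\in(0,1]$. The constants $\epsilon,A,T$, and hence $m$, can be chosen depending only on $\sigma,\kappa,\delta$ so that*
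$$\mathbb E\|\hat\theta-\theta\|^2\le(1+\delta)\,R_\kappa(D,\theta)+10\kappa\,U_m(\Lambda)+4N2^{-r} \tag{4}$$
*for every $N=2^J$, every $\Lambda\in[0,\infty)^N$, every denoiser $D$ and every $r\ge1$.*

**Corollary 3.2** *Fix also $L>0$, and take $\kappa=2L^2\sigma^2(1+1/\delta)$ and $r=2J+2$. Then for every $L$-Lipschitz denoiser and every $\Lambda\geq0$,*
$$\mathbb E\|\hat\theta-\theta\|^2\le(1+\delta)^2R(D,\theta)+10\kappa\,U_m(\Lambda)+1/N. \tag{5}$$

The algorithm is not told the partition that attains $U_m(\Lambda)$, and it uses $D$ only through its values.

### 3.2 Theoretical performance — lower bounds

A *black-box procedure* sees $V$, may randomize, and learns about $D$ only by evaluating it, at most $\exp(N^{1/4})$ times in all. In each *round* it submits a batch of vectors and then receives all the answers.

Inequality (5) holds for each pair $(\Lambda,D)$, and hence on average over any random pair. Random pairs therefore suffice to show what cannot be improved.

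**Theorem 3.3** *Fix any $\sigma>0$ and $m>0$. In each case below there is, for all large $N$, a random pair $(\Lambda,D)$ with $\mathbb E R(D,\theta)\to0$ and the stated properties. Risks are averaged over the pair, and $c>0$ does not depend on $N$.*

*(a) (Noise level.) Suppose $\sigma^2<2$. All $\lambda_i\ge m$, and $D$ is nonrandom, with a Lipschitz constant depending only on $\sigma$. Every estimator has risk at least $N^c$.*

*(b) (Rounds.) All $\lambda_i\ge m$, and $D$ is 1-Lipschitz. Every black-box procedure with $r\le c\log N$ rounds has risk at least $c^{\,r+1}N$.*

*(c) (Remainder.) $D$ is 2-Lipschitz and $U_m(\Lambda)\le cN$. Every black-box procedure has risk at least $cN/2$.*

*(d) (Stability.) All $\lambda_i\ge m$, and $D$ has a Lipschitz constant depending only on $\sigma$ and $m$. Every black-box procedure has risk at least $cN$.*

The remainder is zero in (a), (b) and (d). Part (a) identifies 2 as the critical variance, although the root transformation stabilizes the variance at 1. The example uses means of order $\log N$, where Arias-Castro and Wang (2015) found that sparse Poisson and Gaussian testing problems part company. Part (d) shows that $m$ must depend on $L$, so $R_\kappa$ cannot be replaced by $R$ in (4).

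The wavelet-Fisz algorithm with external cycle spinning uses one round of at most $N$ calls. By (b), every procedure of that form has risk of order $N$ in some case where the Gaussian risk tends to zero. The denoiser in this example is adversarial, so this does not conflict with good performance for particular denoisers.

## 4 Application to standard denoisers and intensities

**Denoisers.** Least squares with any proper closed convex penalty is 1-Lipschitz. Corollary 3.2 therefore covers soft thresholding in any orthonormal basis, total variation and nuclear norm penalties, and convex shape constraints. It also covers averages of these, such as cycle-spun and hybrid versions.

Hard thresholding is discontinuous, but Theorem 3.1 gives a Poisson form of the oracle inequality of Donoho and Johnstone (1994).

**Corollary 4.1** *Let $D$ be hard thresholding at $\sigma\sqrt{a\log N}$, with $a>2$ and $\sigma^2>2$, in any orthonormal basis. Let $c_j$ be the coefficients of $\theta$ in that basis, and take $r=2J+2$. With all constants depending only on $a$ and $\sigma$, every $\Lambda\ge0$ satisfies*
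$$\mathbb E\|\hat\theta-\theta\|^2\le C\Big\{1+\sum_j\min(c_j^2,\log N)+U_m(\Lambda)\Big\}.$$

**Intensities.** Let $\Lambda_Q$ be $\Lambda$ averaged over the blocks of a partition $Q$. Raising a block's expected count from $\lambda<m$ to $m$ adds $\mathsf K(\lambda,m)\le m$ to the divergence. Hence
$$U_m(\Lambda)\le\mathsf K(\Lambda,\Lambda_Q)+m\,\#\{I\in Q:\Lambda(I)<m\}. \tag{6}$$
This has three useful consequences.

1. If all $\lambda_i\ge m$, then $U_m=0$, however rough or large $\Lambda$ is.

2. If $\Lambda$ is piecewise constant with $k$ jumps, then $U_m\le m(1+kJ)$. Zero values are allowed.

3. Let $\lambda_i=(n/N)f(i/N)$, where $f\ge f_0>0$ and $nf_0\ge m$. Use equal blocks of the smallest dyadic length $\ell$ with $\ell nf_0/N\ge m$. Either $\ell=1$ and $U_m=0$, or (6) and $\mathsf K(p,q)\le(p-q)^2/q$ give
$$U_m\le2mf_0^{-2}\sum_I(\text{osc}_If)^2 .$$
Thus $U_m=O(1)$ when $f$ has bounded variation, however small the count per bin. For Hölder smoothness $s\in(0,1]$ we get $U_m=O(1+n^{1-2s})$. This is negligible against the minimax order $n^{1/(1+2s)}$, including when $s\le1/2$.

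All the theorems apply to images, once the pixels are ordered so that blocks are dyadic rectangles.

## 5 Conclusions

The accuracy of a Lipschitz Gaussian denoiser can be transferred to Poisson data, down to the resolution of a fixed number of counts. The transfer works at every noise variance above 2 and, in general, at none below 2. It takes a logarithmic number of rounds of feedback, which parallel repetition cannot replace.

**Future ideas.** We have not settled the case $\sigma^2=2$ or found a practical value of $m$. On smooth classes, asymptotic equivalence permits variance 1, and it would be useful to have one algorithm that adapts between 1 and 2. Binomial, negative binomial and Gamma noise, also proposed by Fryźlewicz and Nason (2002), are not treated here.

## Appendix: Proofs

### Preliminaries

Until the end of the proof of Proposition 2.2, constants $C,C_1,C_2$ may depend on $\sigma,\epsilon,A$, but not on $T$, $N$ or the vectors involved. We always take $T$ sufficiently large. Within one block we drop $I$ from the notation and write $\|f\|_*^2=\int f^2/\gamma_{u'}$.

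The function $\mathsf K$ is jointly convex and homogeneous, hence subadditive, and
$$(\sqrt p-\sqrt q)^2\le\mathsf K(p,q)\le(p-q)^2/q. \tag{7}$$
For $S\sim\text{Pois}(\lambda)$, Chernoff's bound and (7) give
$$P(\sqrt S-\sqrt\lambda\ge x)\le e^{-x^2},\qquad P(\sqrt S-\sqrt\lambda\le-x)\le e^{-x^2},\qquad x\geq0. \tag{8}$$

For each $u\in\mathcal R_m$, fix a partition as in the definition, and call its blocks *cells*. Any block either lies within a cell or has two halves that are unions of cells. This gives three facts.

- **(R1)** If $\lambda_u(I)<m$, then $u$ is constant on $I$.
- **(R2)** $u_I$ is constant on a partition of $I$ with at most $\max\{1,\lambda_u(I)/m\}$ blocks.
- **(R3)** If $|I|>1$, each half has mass at least $\min\{\lambda_u(I)/2,m\}$.

There are at most $4^k$ rooted subtrees with $k$ nodes. Before conditioning, each violates the inequality defining $G$ with probability at most $2^{k/2}e^{-A^2k/4\sigma^2}$. Thus both conditioning events in $\zeta_I$ have probability at least some $p_A$, where $p_A\to1$ as $A\to\infty$, uniformly in $I$. Take $p_A\ge1/2$. The density of $\zeta_I$ is then at most $4\sqrt2\,\gamma_0\le6\gamma_0$.

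The blocks that are split to form a partition $Q$ of $I$ make up a rooted subtree with $|Q|-1$ nodes. Therefore
$$|\langle x,\zeta_I\rangle|\le A\sqrt{|Q|}\,\|x\|\quad\text{if $x$ is constant on the blocks of }Q. \tag{9}$$

Finally, let $e_u(y)=\sum_vP_u(v)h(y|v)$ for a sub-probability kernel $h$. Then
$$e_u,e_{u'}\le\Gamma\gamma_{u'}\quad\Longrightarrow\quad\|e_u-e_{u'}\|_*^2\le\Gamma\|u-u'\|^2. \tag{10}$$
Indeed, $(e_u-e_{u'})^2\le4\Gamma\gamma_{u'}(\sqrt{e_u}-\sqrt{e_{u'}})^2$, and the triangle inequality in $\ell^2(h(y|\cdot))$ gives
$$\int(\sqrt{e_u}-\sqrt{e_{u'}})^2\le\sum_v\big(\sqrt{P_u(v)}-\sqrt{P_{u'}(v)}\big)^2=2\big(1-e^{-\|u-u'\|^2/8}\big)\le\|u-u'\|^2/4.$$

We need two lemmas on step 3. The first bounds its output density by a Gaussian density. Let $b^0(y|v)$ be the density of the unsplit output $2\sqrt{v(I)}\phi_I+\zeta_I$, and put
$$e_u=\mathbb E_u[b(\cdot|V);V(I)>M],\qquad e_u^0=\mathbb E_u[b^0(\cdot|V);V(I)>M].$$

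**Lemma A.1** *Let $u,u'\in\mathcal R_m$ and $\|u_I-u_I'\|\le1$.*

*(i) We have $\mu_u,\mu_{u'}\le\Gamma\gamma_{u'}$, where $\Gamma=\exp\{C(1+\lambda_u(I)/M)\}$ if $|I|>1$, and $\Gamma=C$ if $|I|=1$.*

*(ii) If $|I|>1$ and $\lambda_u(I)\le M/30$, then $e_u,e_u^0\le C2^{-M}\gamma_{u'}$.*

**Proof.** Let $\mathcal L$ be the set of leaves in step 3, and let $x=\sum_{H\in\mathcal L}2\sqrt{v(H)}\phi_H$. By (R2), $u'$ is constant on a partition of $I$ with $k'\le1+2\lambda_u(I)/m$ blocks, and $k'=1$ for a single bin. So $x-u'$ is constant on a partition with at most $|\mathcal L|+k'$ blocks that refines $\mathcal L$.

We have $b\le6^{|\mathcal L|}\gamma_x$. On the support of $b$, inequality (9) and Cauchy–Schwarz give
$$\log\frac{\gamma_x(y)}{\gamma_{u'}(y)}=\frac{\|x-u'\|^2+2\langle x-u',y-x\rangle}{2\sigma^2}\le\frac{\big(\|x-u\|+1+A\sqrt{|\mathcal L|+k'}\big)^2}{2\sigma^2}.$$
Fix $\beta\in(2/\sigma^2,1)$. It follows that, for some $C_1\ge1$,
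$$b(y|v)\le C_1^{k'}\,X_I\,\gamma_{u'}(y),\qquad X_I=C_1^{|\mathcal L|}\exp\{\beta\|x-u\|^2/4\}. \tag{11}$$
Define $X_H$ in the same way for each block $H\subseteq I$, by starting step 3 at $H$. Put $F(H)=\mathbb E_uX_H\ge1$, $S=V(H)$ and $\lambda=\lambda_u(H)$. Since $x,u\ge0$, we always have $\|x-u\|^2/4\le S+\lambda$ on $H$.

*Unsplit blocks.* We claim that $\mathbb E_u[X_H;H\text{ not split}]\le C_2$. If $u$ is constant on $H$, then $\|x-u\|^2/4=(\sqrt S-\sqrt\lambda)^2$, and the claim follows from (8) because $\beta<1$. Otherwise $\lambda\ge m=TM$ and $S\le M$. By (8), the expectation is then at most
$$C_1\exp\{\beta(M+\lambda)-(\sqrt\lambda-\sqrt M)^2\}\le C_1 .$$

*Light blocks.* Call $H$ light if $\lambda\le M/30$; then $u$ is constant on $H$. Let $\tilde{\mathbb E}$ refer to Poisson means multiplied by $e$, and put $h(H)=\tilde{\mathbb E}[C_1^{|\mathcal L|-1};H\text{ split}]$. Under these means, the event $S>M$ has probability at most
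$$p(H)=(e^2\lambda/M)^M\le4^{-M}.$$
We have $h=0$ on single bins. For other blocks, independence of the halves gives
$$h(H)\le C_1\{p(H)+h(H^-)+h(H^+)+h(H^-)h(H^+)\}.$$
Since $p(H^\pm)=2^{-M}p(H)$, induction yields $h(H)\le2C_1p(H)$ once $2^M\ge8C_1$. Using $\mathbb E_u[e^Sf(V)]=e^{(e-1)\lambda}\tilde{\mathbb E}f(V)$, we obtain
$$\mathbb E_u[X_H;H\text{ split}]\le\mathbb E_u[C_1^{|\mathcal L|}e^{S+\lambda};H\text{ split}]=C_1e^{e\lambda}h(H)\le2C_1^22^{-M}. \tag{12}$$
With (11), this proves (ii) for $e_u$. The argument for (11), with a single leaf, gives $b^0\le C_1^{k'+1}e^{S+\lambda}\gamma_{u'}$. So (12) proves (ii) for $e^0_u$ as well.

*General blocks.* We now know that $F\le C_2+1$ on light blocks and single bins. In general $F(H)\le C_2+F(H^-)F(H^+)$. As $F\geq1$, this implies
$$F(H)+C_2\le\{F(H^-)+C_2\}\{F(H^+)+C_2\}.$$
Hence $F(I)\le(2C_2+1)^n$, where $n$ counts the maximal sub-blocks that are light or single bins. By (R3), either $n=1$ or each of these has mass at least $M/60$. Thus $n\le1+60\lambda_u(I)/M$, and $n=1$ for a single bin.

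Taking expectations in (11) proves (i) for $\mu_u$. For $\mu_{u'}$, apply this bound to the pair $(u',u')$ and use $\lambda_{u'}(I)\le2\lambda_u(I)+1$. ∎

The second lemma gives a close approximation on the enlarged working range $W_I^*$. This is $[T/2,2T^3]$ if $|I|>1$, and $[T/2,\infty)$ if $|I|=1$. If $t=\|u_I\|\in W_I^*$, then $u_I=t\phi_I$, by (R1) when $|I|>1$.

**Lemma A.2** *Let $A$ and then $T$ be large enough. Let $u,u'\in\mathcal R_m$, and suppose that $t=\|u_I\|$ and $t'=\|u'_I\|$ lie in $W_I^*$, with $|t-t'|\le1$. Then*
$$\mu_u\le(1+\epsilon/2)\gamma_u,\qquad\|(\mu_u-\gamma_u)-(\mu_{u'}-\gamma_{u'})\|_*\le\epsilon|t-t'|.$$

**Proof.** We first treat the coordinate along $\phi_I$. Let $g$ be the $N(0,\sigma^2)$ density and $g_t=g(\cdot-t)$. Let $w$ be the density of $z_0$. For $S\sim\text{Pois}(t^2/4)$, put
$$\xi_t=2\sqrt S-t,\qquad\ell_t=2S/t-t/2,\qquad f_t(y)=\mathbb E\,w(y-2\sqrt S).$$
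The score $\ell_t$ has mean zero and variance one. The derivative of $f_t(y)$ in $t$ is $\dot f_t(y)=\mathbb E[\ell_tw(y-2\sqrt S)]$. By (8) and Cauchy–Schwarz,
$$f_t(t+x)+\dot f_t(t+x)^2\le C\exp\{-(|x|-A)_+^2/4\}. \tag{13}$$

As $t\to\infty$, the pair $(\xi_t,\ell_t)$ converges in law to $(Z,Z)$, where $Z\sim N(0,1)$. Since $w$ has bounded variation, $f_t(t+x)$ converges uniformly in $x$ to $\mathbb E\,w(x-Z)\le g(x)/p_A$. Since $\sigma^2>2$, the right side of (13) is below $g(x)$ outside a bounded interval. Hence
$$\limsup_{t\to\infty}\ \sup_y f_t(y)/g_t(y)\le1/p_A. \tag{14}$$

By uniform integrability, $\dot f_t(t+x)\to d_A(x):=\mathbb E[Zw(x-Z)]$ for each $x$. Put $\omega(x)=\sup_{|h|\le1}1/g(x+h)$. The right side of (13) is integrable against $\omega$, so
$$\int\{\dot f_t(t+x)+g'(x)\}^2\omega(x)\,dx\longrightarrow\int(d_A+g')^2\omega .$$
As $A\to\infty$, we have $d_A(x)\to xg(x)/\sigma^2=-g'(x)$, with $|d_A(x)|\le2(1+|x|)g(x)$. So the last integral tends to zero. Integrating the derivative from $t'$ to $t$ gives
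$$\Big(\int\frac{\{(f_t-g_t)-(f_{t'}-g_{t'})\}^2}{g_{t'}}\Big)^{1/2}\le\frac\epsilon4|t-t'| \tag{15}$$
for large $A$ and then large $T$. This settles the case of a single bin.

For $|I|>1$, let $\nu$ be the unconditioned Gaussian density of the detail coordinates, and let $\nu_G$ be its version conditioned on $G$. Then
$$\gamma_u=g_t\otimes\nu,\qquad\mu_u=f_t\otimes\nu_G+e_u-e_u^0 .$$
Both $u$ and $u'$ give $I$ mass at most $T^6\le M/30$. By (14) and Lemma A.1(ii), $\mu_u\le\{p_A^{-2}+o(1)\}\gamma_u$ as $T\to\infty$. This gives the first claim.

For the second claim, we use $\int(\nu_G-\nu)^2/\nu\le1/p_A-1$ and $\int\nu_G^2/\nu\le2$, together with
$$\int(g_t-g_{t'})^2/g_{t'}=e^{(t-t')^2/\sigma^2}-1\le(t-t')^2.$$
By (15), (10) and Lemma A.1(ii), the norm in question is at most
$$\big\{\sqrt2\,\epsilon/4+(1/p_A-1)^{1/2}+C2^{-M/2}\big\}|t-t'|\le\epsilon|t-t'|.\qquad∎$$

### Proof of 2.1

Write $\rho=\|u_I\|$ and $a=a_I(u)$, and let $\Gamma$ be as in Lemma A.1. There are three cases.

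- If $\rho\in W_I^*$, Lemma A.2 gives $a\mu_u\le(1-\epsilon)(1+\epsilon/2)\gamma_u\le(1-\epsilon/2)\gamma_u$.
- If $\rho<T/2$, then $a\Gamma\le Ce^{-T/4}\le1/2$.
- If $|I|>1$ and $\rho>2T^3$, put $\lambda=\rho^2/4>T^6$. Then $a\Gamma\le\exp\{-\lambda/T+C(1+\lambda/M)\}\le1/2$.

This proves (2). Since $\Gamma\leq C$ on $W_I^*$, it also shows that in every case
$$a\Gamma\le C. \tag{16}$$

Now $\int q_u=1-a$, so (1) is the density of the output. Let $V\sim P_u$. The partition is independent of $V$. Given the partition, the outputs on its blocks are independent, with densities $a\mu_u+q_u=\gamma_{u_I}$. ∎

### Proof of 2.2

**Step 1: one block.** Let $\Delta=\|u_I-u'_I\|$, $a=a_I(u)$ and $a'=a_I(u')$. By subadditivity, for every $v$,
$$\mathsf K(k^I_u,k^I_{u'})\le B:=\mathsf K(a,a')+\mathsf K(q_u,q_{u'}).$$
The counts no longer appear. We show that
$$B\le C\Delta^2\ \text{ always},\qquad B\le(\eta_0+CT^{-1/2})\Delta^2\ \text{ if }\|u_I\|\in W_I, \tag{17}$$
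where $\eta_0=16\epsilon+\epsilon\log(2/\epsilon)+\sqrt\epsilon$. Let $d$ and $d'$ be the distances of $\|u_I\|$ and $\|u_I'\|$ from $W_I$, so that $|d-d'|\le\Delta$.

*Suppose $\Delta\ge1$.* The linear terms in $B$ cancel, leaving $B=a\log(a/a')+\int q_u\log(q_u/q_{u'})$. The first term is at most
$$e^{-d^2/T}(2d\Delta+\Delta^2)/T\le2\Delta^2/\sqrt T.$$
For the second term, (2) gives
$$\log\frac{q_u(y)}{q_{u'}(y)}\le\log\frac2\epsilon+\frac{\Delta^2}{2\sigma^2}+\frac{\langle y-u,u-u'\rangle}{\sigma^2}.$$
Since $q_u\le\gamma_u$, Cauchy–Schwarz gives $\int q_u\langle y-u,u-u'\rangle\le\sqrt{1-a}\,\sigma\Delta$. Hence
$$B\le\big\{2T^{-1/2}+(1-a)(1+\log(2/\epsilon))+\sqrt{1-a}\big\}\Delta^2 .$$
In the working range $1-a=\epsilon$, so both parts of (17) follow.

*Suppose $\Delta<1$.* By (7) and (2),
$$B\le(a-a')^2/a'+(2/\epsilon)\|q_u-q_{u'}\|_*^2 .$$
By the mean value theorem, for some $\bar d$ between $d$ and $d'$,
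$$\frac{(a-a')^2}{a'}\le\Delta^2\,\frac{4\bar d^2}{T^2}\exp\Big\{\frac{d'^2-2\bar d^2}{T}\Big\}\le\frac{C\Delta^2}T,$$
because $d'^2\le\frac32\bar d^2+3$. Next,
$$q_u-q_{u'}=(\gamma_u-\gamma_{u'})-a(\mu_u-\mu_{u'})-(a-a')\mu_{u'} .$$
We bound the squared norms of the three terms.

- The first is $e^{\Delta^2/\sigma^2}-1\le\Delta^2$.
- The second is at most $a^2\Gamma\Delta^2\le C\Delta^2$, by Lemma A.1, (10) and (16).
- The third is at most $(a-a')^2/a'$, because $a'\mu_{u'}\le\gamma_{u'}$.

This gives $B\le C\Delta^2$. If $\|u_I\|\in W_I$, then $a=1-\epsilon$ and $\|u'_I\|\in W_I^*$. The first two terms then sum to
$$\epsilon(\gamma_u-\gamma_{u'})-(1-\epsilon)\{(\mu_u-\gamma_u)-(\mu_{u'}-\gamma_{u'})\},$$
whose norm is at most $2\epsilon\Delta$ by Lemma A.2. So $B\le(16\epsilon+C/T)\Delta^2$, which completes (17).

**Step 2: the partition rarely misses the working range.** Fix a bin $i$. Let $I^*$ be the cell of $u$ containing it, and let $I$ be its block in a partition drawn from $\Pi_u$.

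From $I^*$ downwards, the mass halves at each step. So the stopping probabilities at those blocks on this path which have norm above $T^3$ and are not single bins sum to at most $T^{-4}$. The $k$th ancestor of $I^*$ has mass at least $(k+1)m$, so the stopping probabilities at these ancestors sum to at most $T^{-8}$.

To reach a norm below $T$, the path must pass at least $\lfloor\log_2T^2\rfloor$ blocks with norms in $[T,T^2]$. It stops at each of these with probability $1/2$. Altogether,
$$\Pi_u\{\|u_I\|\notin W_I\}\le T^{-4}+T^{-8}+2T^{-2}\le4T^{-2}. \tag{18}$$

**Step 3: the partition is insensitive to the pilot.** Write $s=s_I(u)$, $s'=s_I(u')$ and $\Delta_I=\|u_I-u_I'\|$. By the chain rule,
$$\mathsf K(\Pi_u,\Pi_{u'})=\sum_{|I|>1}\Pi_u\{I\text{ is visited}\}\,\chi_I,\qquad\chi_I=\mathsf K(s,s')+\mathsf K(1-s,1-s').$$
Put $z=\max(\|u_I'\|,T^2)/\max(\|u_I\|,T^2)$. Then $s'=sz^{-4}$ and $|z-1|\le\Delta_I/T^2$.

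If $z\ge1/2$, then (7) and $s'\le1/2$ give
$$\chi_I\le s(4\log z-1+z^{-4})+2s^2(1-z^{-4})^2\le Cs(z-1)^2\le Cs\Delta_I^2/T^4 .$$
Now $s\,\Pi_u\{I\text{ is visited}\}$ is the probability that $I$ belongs to the partition. These blocks therefore contribute at most $C\|u-u'\|^2/T^4$.

If $z<1/2$, then $s<s'\le1/2$, so $\chi_I\le\log2$. In this case $\lambda_u(I)>T^4$ and $\|u'_I\|<\|u_I\|/2$, so $\Delta_I^2\ge\lambda_u(I)$. Take a maximal block $I$ of this kind. Starting from $I$, halve every block that has mass above $T^4$ and is not a single bin. By (R3), each resulting leaf has mass at least $T^4/2$. So at most $2\lambda_u(I)/T^4\le2\Delta_I^2/T^4$ blocks are halved, and they include all sub-blocks of $I$ in the sum with $z<1/2$. The maximal blocks are disjoint, and we conclude that
$$\mathsf K(\Pi_u,\Pi_{u'})\le CT^{-4}\|u-u'\|^2. \tag{19}$$

**Step 4: conclusion.** By (1) and the chain rule,
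$$\mathsf K(k_u,k_{u'})\le\mathsf K(\Pi_u,\Pi_{u'})+\sum_Q\Pi_u(Q)\sum_{I\in Q}\mathsf K(k_u^I,k_{u'}^I).$$
Insert (17), expand $\Delta_I^2=\sum_{i\in I}(u_i-u_i')^2$, and apply (18) to each bin. With (19), the right side is at most $(\eta_0+CT^{-1/2})\|u-u'\|^2$. Choose $\epsilon$ so that $\eta_0\le\eta/2$, then $A$ as in Lemma A.2, and then $T$. ∎

### Proof of 3.1 and 3.2

We use two standard facts. The first is the Gibbs variational formula (see Boucheron et al. (2013), Chapter 4). For measurable $f\ge0$,
$$\kappa\log\int e^{f/\kappa}\gamma_\theta=\sup_\nu\{\mathbb E_\nu f-\kappa\,\mathsf K(\nu,\gamma_\theta)\}, \tag{20}$$
where $\nu$ ranges over probability laws with finite relative entropy. The second is the inequality of Talagrand (1996): any $Y\sim\nu$ can be coupled with $Y^*\sim\gamma_\theta$ so that
$$\mathbb E\|Y-Y^*\|^2\le2\sigma^2\,\mathsf K(\nu,\gamma_\theta). \tag{21}$$

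Apply Proposition 2.2 with $\eta=\min\{1/64,\delta/(32\kappa)\}$. Let $\bar\theta\in\mathcal R_m$ attain $U=U_m(\Lambda)$. By (7), $\|\theta-\bar\theta\|^2\le4U$. Put $E_j=\mathbb E\|\hat\theta^{(j)}-\theta\|^2$, so that $E_0\le4N$, again by (7). Since $u^{(j)}$ is a nearest point, $\|u^{(j)}-\bar\theta\|\le2\|\hat\theta^{(j)}-\bar\theta\|$. Hence
$$\mathbb E\|u^{(j)}-\bar\theta\|^2\le8E_j+32U .$$

Let $\nu$ be the law of $Y^{(j+1)}$. Compare $(V,u^{(j)},Y^{(j+1)})$ with a reference triple in which $V\sim P_{\bar\theta}$, the pilot has the same conditional law given $V$, and the output is drawn from $k_{\bar\theta}(\cdot|V)$. By Proposition 2.1, the reference output has law $\gamma_{\bar\theta}$. The chain rule and Proposition 2.2 give
$$\mathsf K(\nu,\gamma_{\bar\theta})\le U+\eta(8E_j+32U).$$

We next move the centre from $\bar\theta$ to $\theta$. By (21), $\|\mathbb E_\nu Y-\bar\theta\|^2\le2\sigma^2\mathsf K(\nu,\gamma_{\bar\theta})$. Therefore
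$$\begin{aligned}\mathsf K(\nu,\gamma_\theta)&=\mathsf K(\nu,\gamma_{\bar\theta})+\frac{\|\bar\theta-\theta\|^2}{2\sigma^2}+\frac{\langle\mathbb E_\nu Y-\bar\theta,\bar\theta-\theta\rangle}{\sigma^2}\\&\le2\,\mathsf K(\nu,\gamma_{\bar\theta})+\frac{\|\bar\theta-\theta\|^2}{\sigma^2}\ \le\ 16\eta E_j+5U .\end{aligned}$$
Applying (20) to $f(y)=\|D(y)-\theta\|^2$ yields
$$E_{j+1}\le R_\kappa(D,\theta)+5\kappa U+\tfrac\delta2E_j .$$
Iterate, and use $(1-\delta/2)^{-1}\le1+\delta\le2$. Taking the positive part cannot increase the loss, so (4) follows.

If $D$ is $L$-Lipschitz, the coupling (21) gives, for every $\nu$,
$$\mathbb E_\nu f\le(1+\delta)R(D,\theta)+(1+1/\delta)\,2L^2\sigma^2\,\mathsf K(\nu,\gamma_\theta).$$
By (20), $R_\kappa\le(1+\delta)R$ for the stated $\kappa$; bounds of this type go back to Aida et al. (1994). This proves (5). ∎

### Proof of 3.3

**(a)** Choose $\beta\in(\sigma^2/2,1)$, and then $h\in(0,1/2)$ with $2\beta(1-2h)^2>\sigma^2$. Choose
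$$0<c<\min\{1-\beta,\ 2\beta h^2/\sigma^2\}.$$
Put $t_0=2\sqrt m$, $t_1=2\sqrt{\beta\log N}$ and $d=t_1-t_0$. Independently, let each $\theta_i$ equal $t_0$ with probability $N^{c-1}$, and $t_1$ otherwise.

Let $D$ act on each coordinate, with value $t_0$ below $t_0+hd$, value $t_1$ above $t_0+2hd$, and linear interpolation in between. It is $1/h$-Lipschitz. Since $d^2\sim4\beta\log N$,
$$\mathbb E R(D,\theta)\le d^2\big\{N^ce^{-h^2d^2/2\sigma^2}+Ne^{-(1-2h)^2d^2/2\sigma^2}\big\}\to0 .$$

In the Poisson model, the events $\{\theta_i=t_0,V_i=0\}$ and $\{\theta_i=t_1,V_i=0\}$ have probabilities
$$p_0=N^{c-1}e^{-m},\qquad p_1=(1-N^{c-1})N^{-\beta}.$$
For large $N$ we have $p_1\geq p_0$, and the Bayes risk is at least $Nd^2p_0p_1/(p_0+p_1)\ge Nd^2p_0/2\ge N^c$.

**A test used in (b)–(d).** Let the $\theta_i$ be independent and uniform on two values $t_0<t_1$, and put $\bar t=(t_0+t_1)/2$. Let $h(t,y)$ be bounded, and Lipschitz in $y$. Suppose that
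$$g_0:=\mathbb E\sup_y\mathbb E[h(\theta_1,y)\mid V_1]\ <\ \tau_0\ <\ \tau_1\ <\ g_1:=\mathbb E\,h(\theta_1,\theta_1+\sigma Z_1). \tag{22}$$
For a set $H$ of bins, consider the average $|H|^{-1}\sum_{i\in H}h(\theta_i,y_i)$. Define $\chi_H(y)$ to be 0 when this average is below $\tau_0$, to be 1 when it is above $\tau_1$, and to be linear in between. Then $\chi_H$ is a $C|H|^{-1/2}$-Lipschitz function of $y_H$. Hoeffding's inequality gives
$$P\{\chi_H(\theta+\sigma Z)<1\}\le e^{-c'|H|}. \tag{23}$$

On the other hand, let $Y$ be conditionally independent of $\theta_H$ given $V_H$. Given $(V_H,Y)$, the terms $h(\theta_i,Y_i)$ are independent, with means at most $\sup_y\mathbb E[h(\theta_i,y)\mid V_i]$. Apply Hoeffding's inequality conditionally to these terms, and then to the suprema. This gives
$$P\{\chi_H(Y)>0\}\le2e^{-c'|H|}. \tag{24}$$
We may assume that all estimates lie in $[t_0,t_1]^N$, so events of probability $o(1/N)$ change the risk by $o(1)$. Write $v_*=\mathbb E\,\text{Var}(\theta_1\mid V_1)>0$.

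**(b)** Take $t_0=2\sqrt m$ and $t_1=2\sqrt{m+1}$, so that $P_{t_0}\le eP_{t_1}$. Let $\psi\ge0$ be a nonzero bounded Lipschitz function supported in the half-line where $\gamma_{t_0}>e\gamma_{t_1}$. Put $h(t_0,\cdot)=\psi$ and $h(t_1,\cdot)=-e\psi$. Then $g_0\le0<g_1$, so (22) can be met.

Take disjoint sets $H_1,\dots,H_K$ of sizes $N2^{-lj}$, $j=1,\dots,K$, where $K$ is the last index with size at least $\sqrt N$. Define
$$D(y)_i=\bar t+(\theta_i-\bar t)\,\chi_{H_{j-1}}(y)\qquad(i\in H_j,\ j\ge2),$$
and $D(y)_i=\theta_i$ for all other $i$. Then $\|D(y)-D(y')\|^2\le C2^{-l}\|y-y'\|^2$, so $D$ is 1-Lipschitz for a large fixed integer $l$. The index $K$ is of order $\log N$, and (23) gives $\mathbb ER(D,\theta)\to0$.

Consider a dummy run of the procedure, in which the answers in round $k$ are computed with $\chi_{H_j}$ replaced by 0 for all $j\ge k$. By induction, its queries in round $k$ depend on $\theta_{H_k},\dots,\theta_{H_K}$ only through $V$. By (24) and a union bound over the queries, the dummy and real runs coincide with probability $1-o(1/N)$.

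After $r<K$ rounds, the dummy estimate depends on $\theta_{H_{r+1}}$ only through $V$. The real risk is therefore at least $v_*N2^{-l(r+1)}-o(1)$. This proves (b) for small enough $c$.

**(d)** Keep the same $t_0,t_1$ and $h$. Let $H$ consist of all bins, and put
$$D(y)=\bar t\,\mathbf 1+(\theta-\bar t\,\mathbf 1)\,\chi_H(y). \tag{25}$$
Its Lipschitz constant is bounded independently of $N$, and (23) gives $\mathbb ER(D,\theta)\to0$. By (24), the real run coincides, with probability $1-o(1/N)$, with the dummy run in which every answer is $\bar t\,\mathbf 1$. So the risk is at least $v_*N-o(1)$.

**(c)** Take $t_0=0$ and $t_1=t$, a small constant. Let $\psi$ clip its argument to $[-2\sigma,2\sigma]$, and put $h(t,\cdot)=\psi$ and $h(0,\cdot)=-\psi$. As $t\to0$,
$$g_0\le2\sigma(1-e^{-t^2/4})=O(t^2),\qquad g_1/t\to\tfrac12P(|Z_1|\le2)>\tfrac38,\qquad v_*/t^2\to\tfrac14 .$$
So for small $t$ we may take $\tau_0=t/8$ and $\tau_1=3t/8$. The denoiser (25) then has Lipschitz constant at most $(t\sqrt N/2)\cdot4/(t\sqrt N)=2$. As in (d), its average Gaussian risk tends to zero, while every black-box procedure has risk at least $Nt^2/5$.

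For large $N$ the constant vector $t\mathbf 1$ is resolved, so $U_m(\Lambda)\le Nt^2/4$. Take $c=t^2/4$. ∎

### Proof of 4.1

Let $\tau$ be the threshold, and choose $h\in(0,1/2)$ with $a(1-h)^2>2$. Consider a coefficient $c$ observed with noise $z\sim N(0,\sigma^2)$.

Suppose that $|z|\le(1-h)\tau$. If the coefficient is discarded, the error is $|c|\le2\tau$. If it is kept, then $|c|\ge h\tau$ and the error is at most $\tau$. If instead $|z|>(1-h)\tau$, the error is at most $|z|+\tau\le3|z|$. In all cases the squared error is at most
$$\min(c^2/h^2,4\tau^2)+9z^2\mathbf 1\{|z|>(1-h)\tau\}.$$
For a large fixed $\kappa$, we have $\mathbb E[e^{9z^2/\kappa};|z|>(1-h)\tau]\le C/N$. Independence of the coefficients then gives $R_\kappa\le C\{1+\sum_j\min(c_j^2,\log N)\}$. Now apply Theorem 3.1 with $\delta=1$. ∎

## References

Aida, S., Masuda, T. and Shigekawa, I. (1994), Logarithmic Sobolev inequalities and exponential integrability. *J. Funct. Anal.*, 126, 83–101.

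Anscombe, F. J. (1948), The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 35, 246–254.

Arias-Castro, E. and Wang, M. (2015), The sparse Poisson means model. *Electron. J. Statist.*, 9, 2170–2201.

Azzari, L. and Foi, A. (2016), Variance stabilization for noisy+estimate combination in iterative Poisson denoising. *IEEE Signal Process. Lett.*, 23, 1086–1090.

Birgé, L. (2007), Model selection for Poisson processes. *IMS Lecture Notes Monogr. Ser.*, 55, 32–64.

Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*. Oxford University Press.

Brennan, M., Bresler, G. and Huleihel, W. (2018), Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. Conference on Learning Theory*.

Brown, L. D., Cai, T. T., Zhang, R., Zhao, L. and Zhou, H. (2010), The root–unroot algorithm for density estimation as implemented via wavelet block thresholding. *Probab. Theory Related Fields*, 146, 401–433.

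Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004), Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.*, 32, 2074–2097.

Brown, L. D. and Zhang, C.-H. (1998), Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 26, 279–287.

Donoho, D. L. (1993), Nonlinear wavelet methods for recovery of signals, densities, and spectra from indirect and noisy data. *Proc. Sympos. Appl. Math.*, 47, 173–205.

Donoho, D. L. (1997), CART and best-ortho-basis: a connection. *Ann. Statist.*, 25, 1870–1911.

Donoho, D. L. and Johnstone, I. M. (1994), Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 425–455.

Fisz, M. (1955), The limiting distribution of a function of two independent random variables and its statistical application. *Colloq. Math.*, 3, 138–146.

Fryzlewicz, P. (2008), Data-driven wavelet-Fisz methodology for nonparametric function estimation. *Electron. J. Statist.*, 2, 863–896.

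Fryzlewicz, P. (2018), Likelihood ratio Haar variance stabilization and normalization for Poisson and other non-Gaussian noise removal. arXiv:1701.07263.

Fryźlewicz, P. and Nason, G. P. (2002), A wavelet-Fisz algorithm for Poisson intensity estimation. Manuscript, University of Bristol. Revised as A Haar-Fisz algorithm for Poisson intensity estimation, *J. Comput. Graph. Statist.*, 13 (2004), 621–638.

Kolaczyk, E. D. and Nowak, R. D. (2004), Multiscale likelihood analysis and complexity penalized estimation. *Ann. Statist.*, 32, 500–527.

Lou, M., Bresler, G. and Pananjady, A. (2024), Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Nummelin, E. (1978), A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43, 309–318.

Ray, K. and Schmidt-Hieber, J. (2018), The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. arXiv:1608.01824.

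Rond, A., Giryes, R. and Elad, M. (2016), Poisson inverse problems by the plug-and-play scheme. arXiv:1511.02500.

Talagrand, M. (1996), Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 587–600.

Zhou, X., Xu, Z., Qu, Y., Zhang, Q., Hu, X. and Li, X. (2026), Poisson2Gaussian: self-supervised noise Gaussianization to enhance image denoising. arXiv:2606.23098.
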